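\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\ds}{{d^*}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries Estimation of a regression function with structure in the latent coordinates of a manifold by deep neural networks}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bfseries Abstract}\\
We study least squares regression with fully connected ReLU networks when the predictor lies on an unknown $\ds$-dimensional Lipschitz-manifold in $\R^d$. Suppose that the parametrizations of the manifold, and the regression function written in their coordinates, are compositions of $p$-smooth functions of $K$ variables, $p\ge1$. We show that the estimate attains the rate $n^{-2p/(2p+K)}$ up to a logarithmic factor. The exponent depends neither on $d$ nor on $\ds$, although no compositional structure in the observed coordinates is assumed. The constants depend on both dimensions. The proof rests on an inversion theorem. If a $\beta$-smooth parametrization, $\beta\ge1$, has a $\gamma$-H\"older inverse and $\beta\gamma\ge1$, then inverting it enlarges a network only by logarithmic factors. For $\beta\gamma<1$ we bound the additional factor at accuracy $\varepsilon$ by $\varepsilon^{-\Delta}$, where $\Delta=\ds(1/\beta-\gamma)$. If exponentially hard injective one-way functions with linear output length exist, a factor $\varepsilon^{-c\Delta}$ is necessary for networks whose weights are at most exponential in their size. Under this assumption the threshold $\beta\gamma=1$ is therefore exact.

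\section{Introduction}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\R^d\times\R$. We want to recover $m(x)=\EXP\{Y\mid X=x\}$ from the $n$ observed pairs, and we judge an estimate $m_n$ by its risk
\[
\mathcal R(m_n)=\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]
Throughout, $\|\cdot\|$ is the maximum norm, and smoothness has the following meaning.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $0<s\le1$. A function on $\R^K$ or on a cube is {\em $(p,C)$-smooth} if its partial derivatives of orders $0,\dots,q$ exist and are bounded by $C$, and each derivative $f$ of order $q$ satisfies $|f(x)-f(x')|\le C\|x-x'\|^s$.
\end{definition}

For such functions on $[0,1]^d$ the minimax risk has order $n^{-2p/(2p+d)}$ (Stone (1982)). There are two main explanations of why deep networks can do better. In the first, $m$ is a composition of functions of $K$ variables, and $K$ replaces $d$ in the rate (Bauer and Kohler (2019), Schmidt-Hieber (2020), Kohler and Langer (2021)). In the second, $X$ lies on a manifold of dimension $\ds$, and $\ds$ replaces $d$. Kohler, Langer and Reif (2021) proved this for fully connected networks and for manifolds whose parametrizations are merely bi-Lipschitz.

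\subsection{Structure in the latent coordinates}

The second explanation uses only the dimension of the manifold. Local averaging achieves the same reduction (Bickel and Li (2007), Kpotufe (2011)), and the rate is still very slow when $\ds$ is, say, thirty. The first explanation asks for a simple formula leading from the observation to the response. Often the simple formula runs in the other direction. An image is produced from pose, shape and lighting by a sequence of elementary operations, and the response is a simple function of these latent variables. Thus
\[
X=\psi(Z),\qquad m(X)=g(Z),
\]
with simple $\psi$ and $g$, whereas $m=g\circ\psi^{-1}$ involves the solution of a nonlinear system in $\ds$ unknowns. We ask whether the ordinary least squares network, which sees neither $Z$ nor $\psi$, profits from the simplicity of $\psi$ and $g$.

We use the following class of sets.

\begin{definition}\label{de2}
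Let $\beta\ge1$, $0<\gamma\le1$ and $\Lambda\ge1$. Maps $\psi_1,\dots,\psi_v:[0,1]^\ds\to\R^d$ are a {\em $(\beta,\gamma)$-parametrization} of $\M=\bigcup_l\psi_l([0,1]^\ds)$ with constant $\Lambda$ if their components are $(\beta,\Lambda)$-smooth and
\begin{equation}\label{stab}
\dist\bigl(z,\psi_l^{-1}(\{x\})\bigr)\le\Lambda\|\psi_l(z)-x\|^\gamma
\end{equation}
for all $l$, all $z\in[0,1]^\ds$ and all $x\in\psi_l([0,1]^\ds)$. Its {\em defect} is
\[
\Delta=\ds\cdot\max\{1/\beta-\gamma,\,0\}.
\]
\end{definition}

For injective $\psi_l$, condition (\ref{stab}) says that the inverse is $\gamma$-H\"older. Kohler, Langer and Reif (2021) call a compact set $\M$ a {\em Lipschitz-manifold} if it is covered by finitely many relatively open subsets $\psi_l((0,1)^\ds)$, with each $\psi_l$ bi-Lipschitz on $[0,1]^\ds$. Such a set has $\beta=\gamma=1$, hence defect zero. Definition~\ref{de2} also allows redundant latent variables, folds such as $t\mapsto t^2$ (with $\gamma=1/2$), and cusps such as $t\mapsto(t^2,t^3)$ (with $\gamma=1/3$).

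We assume that, for some $0<\theta\le1$, a version of the regression function satisfies
\begin{equation}\label{hoel}
|m(x)|\le\Lambda,\qquad |m(x)-m(x')|\le\Lambda\|x-x'\|^\theta\qquad(x,x'\in\M).
\end{equation}
If $v=1$ and $m\circ\psi_1$ is Lipschitz, this follows from (\ref{stab}) with $\theta=\gamma$ and a larger constant. We call the components of the $\psi_l$ and the functions $m\circ\psi_l$ the {\em latent functions}. All further assumptions concern only them. Our main example is the model of Kohler and Langer (2021).

\begin{definition}
Let $\PP\subset[1,\infty)\times\N$ be finite and nonempty, and let $C\ge1$. The class $\HH(0,\PP,C)$ consists of the coordinate functions on $[0,1]^\ds$. The class $\HH(\lambda+1,\PP,C)$ consists of $\HH(\lambda,\PP,C)$ and all functions $f(f_1,\dots,f_K)$, where $(p,K)\in\PP$, $f:\R^K\to\R$ is $(p,C)$-smooth and $f_1,\dots,f_K\in\HH(\lambda,\PP,C)$. Members of these classes are called {\em hierarchical composition models}. We put
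\[
\rho=\max_{(p,K)\in\PP}K/p .
\]
\end{definition}

\subsection{Neural networks}

Let $\sigma(t)=\max\{t,0\}$ act componentwise. We write $\F_d(L,r)$ for the set of functions
\[
A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0
\]
with affine maps $A_0:\R^d\to\R^r$, $A_1,\dots,A_{L-1}:\R^r\to\R^r$ and $A_L:\R^r\to\R$. All coefficients of these maps are called weights. The classes increase with the depth $L$ and the width $r$. Our estimate is the one of Kohler, Langer and Reif (2021), namely
\begin{equation}\label{lse}
m_n=T_{c_2\log n}\tilde m_n,\qquad
\tilde m_n\in\mathop{\mathrm{arg\,min}}_{f\in\F_d(L_n,r_n)}\ \sum_{i=1}^n|Y_i-f(X_i)|^2,
\end{equation}
where $T_B$ truncates to $[-B,B]$. As there, we assume that the minimum exists, and we do not study how to compute it.

\subsection{Main results}

Theorem~\ref{th1} shows that the estimate (\ref{lse}) has risk at most of order
\[
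(\log n)^{10}\,n^{-2\theta/(2\theta+\rho+2\Delta)}
\]
if (\ref{hoel}) holds and the latent functions are hierarchical composition models. On a Lipschitz-manifold this is $(\log n)^{10}\max_{(p,K)\in\PP}n^{-2p/(2p+K)}$. For instance, let $\psi$ be bi-Lipschitz, and let $g$ and each component of $\psi$ be a sum of univariate $p$-smooth functions, $p\ge1$. Then the estimate attains the univariate rate $n^{-2p/(2p+1)}$, up to logarithms, for every $\ds$. On this class no estimate that is linear in the responses does better than $n^{-2p/(2p+\ds-1)}$, even if it knows $\PROB_X$ (Theorem~\ref{th3}).

The reason is an approximation result that needs no compositional assumption (Theorem~\ref{th2}). Any networks that approximate the latent functions to accuracy $\varepsilon$ can be converted into a network that approximates $m$ on $\M$ to accuracy of order $\varepsilon^\theta$. Up to constants and logarithms, the width stays the same and the depth is multiplied by $\varepsilon^{-\Delta}$. So inversion is essentially free when $\beta\gamma\ge1$.

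When $\beta\gamma<1$, a size of at least $\varepsilon^{-c\Delta}$ can be necessary even if the latent functions have networks of polylogarithmic size (Theorem~\ref{th4}). This result assumes exponentially hard injective one-way functions, and it concerns networks with at most exponentially large weights. It places Lipschitz-manifolds exactly on the boundary of the range in which inversion is free. All other results are unconditional.

\subsection{Related results}

Rates for networks in terms of an intrinsic dimension were also obtained by Schmidt-Hieber (2019), Nakada and Imaizumi (2020), Chen et al.\ (2022) and Jiao et al.\ (2023). The most general result of this type known to us is that of Nagler and Langer (2026). It treats compositions in which each component acts on few variables or on a set of small Minkowski dimension. There the composition starts from the observed vector. To apply it to the additive example above with a rate better than $n^{-2p/(2p+\ds)}$, one would need a compositional representation of $\psi^{-1}$. We know of no such representation in general, and our proof does not use one. On the other hand, these papers allow complicated parametrizations, so their results are not contained in ours.

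Chae et al.\ (2023) use compositional generators to estimate a distribution, by fitting a generator. Lei et al.\ (2019) study algorithms and hardness for the inversion of a given generator network. The work closest to our approximation results is that of Pareek and Risteski (2022). They construct encoders with polynomial overhead for smooth, strongly invertible generators, and they use one-way functions to show that non-invertible generators can require exponentially larger encoders. The idea of using one-way functions for this purpose is theirs. An overhead that is polynomial in $1/\varepsilon$ changes the exponent of the regression rate. We therefore need to know when the overhead is logarithmic, and this is what the threshold $\beta\gamma=1$ describes.

Several tools are borrowed. Search from coarse to fine scales is standard for nearest neighbors (Krauthgamer and Lee (2004)). We extract bits as in Bartlett, Maiorov and Meir (1998), and we remove exceptional sets by a median as in Lu et al.\ (2021). The proof of Theorem~\ref{th3} adapts known arguments for compositions and for linear estimates, see Schmidt-Hieber (2020) and Hayakawa and Suzuki (2020).

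\subsection{Notation}

The components of a vector $x$ are $x^{(1)},x^{(2)},\dots$, and $t_+=\sigma(t)$. Distances are taken in the maximum norm, and $\|f\|_{\infty,A}=\sup_{x\in A}\|f(x)\|$. A {\em cube of level $t$} is one of the $2^{t\ds}$ closed dyadic subcubes of $[0,1]^\ds$ with side length $2^{-t}$. Depths and widths are rounded up to integers. The letter $c$ denotes positive constants that may change from line to line. They may depend on the fixed parameters of the model, including $d$ and $\ds$, but not on $n$, $\varepsilon$, $L$ or $r$.

\subsection{Outline of the paper}

Section~\ref{se2} contains the risk bound. Section~\ref{se3} contains the approximation result on which it rests. The lower bounds are in Section~\ref{se4}.

\section{Main result}\label{se2}

\begin{theorem}\label{th1}
Assume $\EXP\exp(c_1Y^2)<\infty$ for some $c_1>0$. Let $X$ be concentrated on a set $\M$ that has a $(\beta,\gamma)$-parametrization with defect $\Delta$, and let $m$ satisfy (\ref{hoel}). Define $m_n$ by (\ref{lse}). If $c_2,c_3,c_4$ are sufficiently large, then the following holds for all sufficiently large $n$.

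\noindent{\bfseries a)} Suppose that the latent functions belong to $\HH(\lambda,\PP,C)$. Put
\[
\varepsilon_n=n^{-1/(2\theta+\rho+2\Delta)},\qquad
L_n=c_3\,\varepsilon_n^{-\Delta}(\log n)^3,\qquad r_n=c_4\,\varepsilon_n^{-\rho/2}.
\]
Then
\[
\mathcal R(m_n)\le c\,(\log n)^{10}\,n^{-\frac{2\theta}{2\theta+\rho+2\Delta}}.
\]

\noindent{\bfseries b)} Let $L,r\le n$ and $n^{-1/(2\theta)}\le\varepsilon\le1/2$. Suppose that each latent function is within $\varepsilon$ of a member of $\F_\ds(L,r)$, uniformly on $[0,1]^\ds$. Put
\[
L_n=c_3\,\varepsilon^{-\Delta}(\log n)\bigl(L+(\log n)^2\bigr),\qquad r_n=c_4(r+\log n).
\]
Then
\[
\mathcal R(m_n)\le c\,(\log n)^{12}\,\frac{\varepsilon^{-2\Delta}L^2r^2}{n}+c\,\varepsilon^{2\theta}.
\]
\end{theorem}

\begin{corollary}\label{co1}
Assume $\EXP\exp(c_1Y^2)<\infty$. Let $X$ be concentrated on a $\ds$-dimensional Lipschitz-manifold, and let the latent functions belong to $\HH(\lambda,\PP,C)$. Then, with $L_n=c_3(\log n)^3$ and $r_n=c_4n^{\rho/(4+2\rho)}$ and for large $n$,
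\[
\mathcal R(m_n)\le c\,(\log n)^{10}\max_{(p,K)\in\PP}n^{-\frac{2p}{2p+K}}.
\]
\end{corollary}

\begin{remark}
Part b) compares the estimate with every generative network model. Suppose that the parametrizations of a Lipschitz-manifold and the functions $m\circ\psi_l$ are themselves computed by networks of depth $L$ and width $r$. Then the risk is at most $L^2r^2/n$ times a power of $\log n$. Up to constants and logarithms, this is the bound that (\ref{oracle}) below would give if the latent variables were observed.
\end{remark}

\begin{remark}
Theorem~\ref{th1} extends hierarchical composition models to models with feedback. Let $X\in[0,1]^d$ and $m(x)=g(x,u(x))$, where $u(x)\in[0,1]^{k}$ solves a system $\Phi(x,u)=0$. Assume that $g$ and the components of $\Phi$ are hierarchical composition models on $[0,1]^{d+k}$, and that $\|\Phi(x,u)-\Phi(x,u')\|\ge c\|u-u'\|$ there. Then $\psi(x,u)=(x,\Phi(x,u))$ is bi-Lipschitz, and its image contains $(X,0)$. Appending zeros to the predictor does not change the least squares problem. Hence the rate of Corollary~\ref{co1} holds for this implicitly defined $m$.
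\end{remark}

\begin{remark}
Only the exponent in Corollary~\ref{co1} is free of the dimensions. The constants produced by our proof grow at least exponentially in $\ds$. For $\Delta>0$ we do not claim that the exponent in part a) is optimal.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th1}]
We use two results of Kohler and Langer (2021). The first follows from Lemmas 18 and 19 in their Supplement B, and it is also the starting point of the proof of Theorem 1 in Kohler, Langer and Reif (2021). Under our moment assumption, for bounded $m$ and $L_n,r_n\ge2$,
\begin{equation}\label{oracle}
\mathcal R(m_n)\le c\,\frac{(\log n)^3\log(L_nr_n)\,L_n^2r_n^2}{n}+2\inf_{f\in\F_d(L_n,r_n)}\int|f-m|^2\,d\PROB_X .
\end{equation}
In the situation of b), Theorem~\ref{th2} below bounds the infimum by $c\varepsilon^{2\theta}$. Moreover $L_nr_n\le c\varepsilon^{-\Delta}(\log n)^4Lr$ and $\log(L_nr_n)\le c\log n$. This proves b).

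The second result is their Theorem 2a). If $f:\R^K\to\R$ is $(p,C)$-smooth, $a\ge1$ and $M\in\N$ is sufficiently large, then some member of $\F_K(c\log M,cM^K)$ is within $cM^{-2p}$ of $f$ on $[-a,a]^K$. Apply this with $a=C+1$ and $M=\lceil c\varepsilon^{-1/(2p)}\rceil$ to each function occurring in a hierarchical composition model, and compose the networks. All these functions are bounded by $C$ and, since $p\ge1$, Lipschitz. Induction on the level shows that each latent function is within $\varepsilon$ of a member of $\F_\ds(c\log(1/\varepsilon),c\varepsilon^{-\rho/2})$.

Now take $\varepsilon=\varepsilon_n$. By Theorem~\ref{th2}, the infimum in (\ref{oracle}) is at most $c\varepsilon_n^{2\theta}$. The first term is at most $c(\log n)^{10}\varepsilon_n^{-2\Delta-\rho}/n=c(\log n)^{10}\varepsilon_n^{2\theta}$. This proves a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
Since $\M$ is compact, it equals $\bigcup_l\psi_l([0,1]^\ds)$, and $\Delta=0$. The function $m=(m\circ\psi_l)\circ\psi_l^{-1}$ is bounded and Lipschitz on each set $\psi_l((0,1)^\ds)$. These sets form an open cover of $\M$, which has a positive Lebesgue number. Hence (\ref{hoel}) holds with $\theta=1$, and Theorem~\ref{th1}a) applies.
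\end{proof}

\section{Inversion of a parametrization by deep neural networks}\label{se3}

\subsection{An approximation result}

\begin{theorem}\label{th2}
Let $\psi_1,\dots,\psi_v$ be a $(\beta,\gamma)$-parametrization of $\M$ with constant $\Lambda$ and defect $\Delta$. Let $m:\M\to\R$ satisfy (\ref{hoel}), and let $0<\varepsilon\le1/2$. Suppose that each latent function is within $\varepsilon$ of a member of $\F_\ds(L,r)$, uniformly on $[0,1]^\ds$. Then there is $f\in\F_d(L',r')$ with
\[
L'=c\,\varepsilon^{-\Delta}\log(1/\varepsilon)\bigl(L+\log^2(1/\varepsilon)\bigr),\qquad r'=c\bigl(r+\log(1/\varepsilon)\bigr)
\]
and
\[
\|f-m\|_{\infty,\M}\le c\,\varepsilon^\theta .
\]
If the weights of the given networks are bounded by $B\ge1$, then those of $f$ are bounded by $B\varepsilon^{-c}$. The constants depend only on $d,\ds,v,\beta,\gamma,\theta$ and $\Lambda$.
\end{theorem}

\subsection{Idea of the proof of Theorem~\ref{th2}}

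A table of the values of $\psi^{-1}$ would be too large. The network therefore searches for a preimage of its input $x$, using copies of the networks for $\psi$.

On a cube of side length $h$, a bounded number of values determine $\psi$ up to an error of order $h^\beta$. They thus suffice to decide whether the image of the cube comes within about $h^\beta$ of $x$. If it does, (\ref{stab}) puts a true preimage within about $h^{\beta\gamma}$ of the cube. For $\beta\gamma\ge1$ this leaves only a bounded number of cubes to inspect at the next level. We need not linearize $\psi$, which matters because its derivative may be singular or may not exist. There are four key steps.
\begin{enumerate}
\item Show that a network can execute a program that calls other networks.
\item Construct a short program that tests one cube.
\item Find a good cube by a search from coarse to fine levels.
\item Select a point in this cube and evaluate $m\circ\psi_l$ there.
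\end{enumerate}

\subsection{Key step 1: Executing a program}

Fix $J\in\N$ and put $\G=2^{-J}\Z$. Elements of $\G$ are stored in fixed-point binary notation. Let finitely many networks $\phi\in\F_\ds(L,r)$ be given, each bounded by $2^J-1$ on $[0,1]^\ds$.

A {\em program} works on $W$ one-bit registers and runs through a fixed list of instructions of two kinds. A {\em Boolean instruction} overwrites a register by a Boolean function of two registers. A {\em call} reads a point $z\in(\G\cap[0,1])^\ds$ from specified registers and writes a rounded value $\tilde\phi(z)\in\G$ of a specified network $\phi$. The input is a point of $\G^d$ and the output is an element of $\G$, all numbers having modulus at most $2^J$.

\begin{lemma}\label{le1}
The rounded values can be chosen so that $|\tilde\phi-\phi|\le2^{-J}$ and the following holds. For every program with $I_1$ Boolean instructions and $I_2$ calls there is
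\[
f\in\F_d\bigl(c(J+I_1+I_2(L+J)),\ c(W+J+r)\bigr)
\]
such that, whenever $\|x\|\le2^J-1$, the value $f(x)$ lies between the smallest and the largest output of the program on the inputs $y\in\G^d$ with $\|y-x\|\le2^{-J}$. If the weights of the given networks are bounded by $B\ge1$, then those of $f$ are bounded by $B2^{cJ}$.
\end{lemma}

\begin{proof}
{\em Rounding.} Let $N\in\N$, $\xi\in\{0,1/N,\dots,1-1/N\}$ and $|u|\le2^J-1$. Start from $w=2^Ju+\xi+4^J\in[0,2^{2J+1})$. For $i=2J,\dots,0$ compute
\[
b_i=\sigma\bigl(N(w-2^i)+1\bigr)-\sigma\bigl(N(w-2^i)\bigr)
\]
and replace $w$ by $w-2^ib_i$. Call $\xi$ {\em good for $u$} if the fractional part of $2^Ju+\xi$ is at most $1-1/N$. In this case the $b_i$ are exactly the binary digits of $\lfloor2^Ju+\xi\rfloor+4^J$. They encode an element of $\G$ within $2^{-J}$ of $u$. The computation needs depth and width at most $cJ$. For each $u$, at most one of the $N$ shifts is not good.

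{\em Instructions.} Each register is held by one neuron and is copied to the next layer by $\sigma(b)=b$. Every Boolean function of two bits $b,b'$ is a linear combination of $1$, $b$, $b'$ and $\sigma(b+b'-1)$. So a Boolean instruction needs a bounded number of layers.

For a call, note that $z$ is an affine function of the registers. We compute $\phi(z)$ in $L$ layers and then round it with $N=(2^J+1)^\ds+1$. This $N$ exceeds the number of possible points $z$, so one shift is good for all values $\phi(z)$. We fix such a shift for each $\phi$, and this defines $\tilde\phi$. All instructions are now executed exactly.

{\em Input.} Run $2d+1$ copies of the program in parallel. In the $j$-th copy, round all components of $x$ with $N=2d+1$ and $\xi=(j-1)/N$. Each component spoils at most one copy. Hence at least $d+1$ copies return the output of the program on some $y\in\G^d$ with $\|y-x\|\le2^{-J}$. Let $f(x)$ be the median of all $2d+1$ results. It lies between the minimum and the maximum of any $d+1$ of them. The median is a fixed composition of maxima and minima, so it is a network of bounded size. The bounds on depth, width and weights can be read off from the construction.
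\end{proof}

\subsection{Key step 2: Testing a cube}

From now on the given networks are those of Theorem~\ref{th2}. Fix a power of two $D\ge\beta$, and put
\[
T=\lceil\beta^{-1}\log_2(1/\varepsilon)\rceil,\qquad
J=\lceil\log_2(1/\varepsilon)\rceil+\lceil\log_2(D(\Lambda+2))\rceil .
\]
Then $2^{-\beta T}\le\varepsilon\le2^\beta2^{-\beta T}$, $2^{-J}\le\varepsilon$ and $\Lambda+1\le2^J-1$. A call returns the value of a latent function up to an error of $2\varepsilon$.

Fix one parametrization $\psi=\psi_l$. Let $Q$ be a cube of level $t\le T$. The equidistant grid of $(D+1)^\ds$ nodes in $Q$ lies in $\G^\ds$. Let $P_Q$ be the polynomial map of degree at most $D$ in each variable that interpolates the values returned for $\psi$ at these nodes.

Interpolation reproduces the Taylor polynomial of $\psi$ of order $\lceil\beta\rceil-1$, and its operator norm does not depend on $Q$. Therefore
\[
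\|P_Q-\psi\|_{\infty,Q}\le c(2^{-\beta t}+\varepsilon)\le c\,2^{-\beta t}.
\]
So we can fix numbers $\tau_0,\dots,\tau_T\in\G$ such that, for all cubes $Q$ of level $t$,
\begin{equation}\label{tau}
\|P_Q-\psi\|_{\infty,Q}+\varepsilon\le\tau_t\le c\,2^{-\beta t}.
\end{equation}
Let $Q'\subseteq Q$ be a cube of level at most $J$. Given the input $y$, we say that {\em $(Q,Q')$ passes} if
\begin{equation}\label{test}
\text{there is } z\in Q' \text{ with } \|P_Q(z)-y\|\le\tau_t .
\end{equation}
We say that $Q$ passes if $(Q,Q)$ does.

\begin{lemma}\label{le2}
Let $x\in\M$ and $y\in\G^d$ with $\|y-x\|\le\varepsilon$, and let $Q$ have level $t\le T$.

\noindent{\bfseries a)} If $x\in\psi(Q)$, then $Q$ passes.

\noindent{\bfseries b)} If $(Q,Q')$ passes, then $\|\psi(z)-x\|\le2\tau_t$ for some $z\in Q'$.

\noindent{\bfseries c)} For given levels of $Q$ and $Q'$, a program can decide (\ref{test}) from $y$ and the positions of the two cubes with $c$ calls, $cJ^2$ Boolean instructions and $cJ$ registers.
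\end{lemma}

\begin{proof}
Parts a) and b) follow from (\ref{tau}) and the triangle inequality.

For c), rescale $Q$ to the unit cube. Then (\ref{test}) is a first-order formula over the real numbers with rational coefficients. Its free variables are the values at the nodes, $y$, $\tau_t$, and the corner and side length of the rescaled $Q'$. The formula itself depends only on $d$, $\ds$ and $D$. By quantifier elimination (Tarski (1951)), it is equivalent to a fixed Boolean combination of sign conditions on finitely many polynomials with integer coefficients in the free variables.

All free variables take values in $\G$ with at most $cJ$ binary digits. Hence the signs can be found exactly by a bounded number of additions and multiplications of integers with $cJ$ digits. The school methods need $cJ^2$ Boolean instructions and $cJ$ registers. The values at the nodes need $d(D+1)^\ds$ calls.
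\end{proof}

\subsection{Key step 3: The search}

Let $Q_0=[0,1]^\ds$. For $t=1,\dots,T$, test all cubes of level $t$ whose distance from $Q_{t-1}$ is at most
\[
R_t=\Lambda(2\tau_{t-1})^\gamma .
\]
Let $Q_t$ be the last of them that passes. If none passes, let $Q_t$ be a fixed cube of level $t$. The search is called {\em successful} if $Q_T$ passes.

\begin{lemma}\label{le3}
If $x\in\psi([0,1]^\ds)$ and $\|y-x\|\le\varepsilon$, then the search is successful. A program can carry it out with $cJ\varepsilon^{-\Delta}$ calls, $cJ^3\varepsilon^{-\Delta}$ Boolean instructions and $cJ$ registers.
\end{lemma}

\begin{proof}
The cube $Q_0$ passes by Lemma~\ref{le2}a). Suppose that $Q_{t-1}$ passes. By Lemma~\ref{le2}b) it contains a point $z$ with $\|\psi(z)-x\|\le2\tau_{t-1}$. By (\ref{stab}), and since $\psi^{-1}(\{x\})$ is compact, some preimage of $x$ lies within $R_t$ of $z$. A cube of level $t$ containing this preimage is among those tested, and it passes by Lemma~\ref{le2}a). Hence $Q_t$ passes, and the first assertion follows by induction.

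The candidates at level $t$ are described by a fixed list of integer offsets from the corner of $Q_{t-1}$. The length of this list is at most
\[
(4+2^{t+1}R_t)^\ds\le c\bigl(1+2^{t(1-\beta\gamma)}\bigr)^\ds\le c\,\varepsilon^{-\Delta},
\]
because $2^t\le2\varepsilon^{-1/\beta}$. The program goes through the list in order. If an offset leads outside $[0,1]^\ds$, it tests a fixed cube instead and discards the result. Between tests it stores only $y$, $Q_{t-1}$ and the current choice of $Q_t$, so all other registers can be reused. There are $T\le J$ levels, and Lemma~\ref{le2}c) gives the stated bounds.
\end{proof}

\subsection{Key step 4: Selecting a latent point}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $x\in\M$ and $y\in\G^d$ with $\|y-x\|\le2^{-J}$. Run the search for $\psi_1,\dots,\psi_v$ in turn. By Lemma~\ref{le3}, at least one search is successful.

Consider any $l$ for which it is successful. Then $(Q_T,Q_T)$ passes. Whenever $(Q_T,Q')$ passes, so does $(Q_T,Q'')$ for one of the $2^\ds$ cubes $Q''\subset Q'$ of the next level. So with $cJ$ further tests we find a cube $Q'$ of level $J$ such that $(Q_T,Q')$ passes. Let $z_l\in\G^\ds$ be a corner of $Q'$. The map $\psi_l$ is Lipschitz because $\beta\ge1$. Hence Lemma~\ref{le2}b) gives
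\[
\|\psi_l(z_l)-x\|\le2\tau_T+c\,2^{-J}\le c\,\varepsilon .
\]
One more call returns $m(\psi_l(z_l))$ up to $2\varepsilon$. By (\ref{hoel}), the returned number is within $c\varepsilon^\theta$ of $m(x)$. This does not require $x$ to lie in the image of this particular $\psi_l$.

The program performs these steps for every $l$ and outputs the number belonging to the last successful search. It has $I_1\le cJ^3\varepsilon^{-\Delta}$, $I_2\le cJ\varepsilon^{-\Delta}$ and $W\le cJ$. Its output is within $c\varepsilon^\theta$ of $m(x)$ for every admissible $y$. Since $J\le c\log(1/\varepsilon)$, Lemma~\ref{le1} completes the proof.
\end{proof}

\section{Lower bounds}\label{se4}

\subsection{The minimax rate and linear estimates}

In this subsection $d=\ds\ge2$ and $v=1$. We let $Y=m(X)+\zeta$ with $\zeta$ standard normal and independent of $X$, and
\[
m(\psi(z))=z^{(d)} .
\]
So the regression function is known in the latent coordinates, and only the parametrization is unknown. The distribution of $X$ will also be fixed and known. Larger ambient dimensions are obtained by appending zeros. We consider two classes.

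{\em Class A.} Let $j\in\N$, $p\ge j$ and $1\le K<d$. Let $X$ be uniform on $[0,1]^{d-1}\times\{0\}$, and let
\[
\psi(z)=\bigl(z^{(1)},\dots,z^{(d-1)},\ (z^{(d)})^j-a(z^{(1)},\dots,z^{(K)})\bigr),
\]
where $a:\R^K\to[0,1]$ is $(p,1)$-smooth. Since $|t-t'|^j\le|t^j-t'^j|$ for $t,t'\ge0$, Theorem~\ref{th1}a) applies with $\beta=p$, $\gamma=\theta=1/j$, $\Delta=0$ and $\PP=\{(p,K),(2p,2)\}$. Here and below, polynomials are cut off smoothly outside a bounded set. The resulting bound is $c(\log n)^{10}n^{-2p/(2p+jK)}$.

{\em Class B.} Let $p\ge1$. Let $X$ be uniform on $[0,1/d]^{d-1}\times[1/4,3/4]$, and let
\[
\psi(z)=\Bigl(z^{(1)},\dots,z^{(d-2)},\ z^{(d-1)}-\sum_{i\le d-2}w_iz^{(i)},\ z^{(d)}-a(z^{(d-1)})\Bigr),
\]
where $w_i\in[0,1]$ and $a:\R\to\R$ is $(p,1/4)$-smooth. These maps are additive and uniformly bi-Lipschitz, and their images contain the support of $X$. Theorem~\ref{th1}a) applies with $\beta=\gamma=\theta=1$ and $\PP=\{(p,1),(dp,d)\}$. The resulting bound is $c(\log n)^{10}n^{-2p/(2p+1)}$.

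An estimate is {\em linear} if it has the form $\sum_iW_i(x;X_1,\dots,X_n)Y_i$. Examples are kernel, nearest neighbor, local polynomial and kernel ridge estimates, provided that their tuning does not use the responses.

\begin{theorem}\label{th3}
{\bfseries a)} Every estimate has worst-case risk at least $c\,n^{-2p/(2p+jK)}$ over Class A.

\noindent{\bfseries b)} Every linear estimate has worst-case risk at least $c\,n^{-2p/(2p+\ds-1)}$ over Class B.
\end{theorem}

Thus the exponent in Theorem~\ref{th1}a) cannot be improved for bi-Lipschitz parametrizations ($j=1$), nor for the singular ones in Class A ($j\ge2$).

\begin{proof}
a) On the support of $X$ we have $m=a^{1/j}$. Let $\varphi\ge0$ be a nonzero infinitely differentiable function with support in $(0,1)^K$, and let $N=\lceil n^{j/(2p+jK)}\rceil$. For $\omega_i\in\{0,1\}$ put
\[
a_\omega(u)=\kappa^jN^{-p}\sum_{i\in\{0,\dots,N-1\}^K}\omega_i\,\varphi(Nu-i)^j .
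\]
These functions are admissible if the constant $\kappa>0$ is small. The corresponding regression functions are $\kappa N^{-p/j}\sum_i\omega_i\varphi(Nu-i)$. Changing one $\omega_i$ changes the regression function by a term of squared $L_2$ norm $cN^{-2p/j-K}\le c/n$. So the Kullback--Leibler divergence between the two samples is bounded. Assouad's lemma (Theorem 2.12 in Tsybakov (2009)) gives the lower bound $cN^{-2p/j}$.

b) Let $N=\lceil n^{1/(2p+d-1)}\rceil$ and $V=\{1,\dots,N\}^{d-2}\times\{N+1,\dots,2N\}$. The functions
\[
e_\nu(x)=\sqrt2\cos\Bigl(2\pi d\sum_{i<d}\nu^{(i)}x^{(i)}\Bigr),\qquad\nu\in V,
\]
are orthonormal in $L_2(\PROB_X)$. Put $A=\kappa N^{-p}$ with a small constant $\kappa$. The choices $w_i=\nu^{(i)}/\nu^{(d-1)}$ and $a(t)=\pm\sqrt2A\cos(2\pi d\nu^{(d-1)}t)$ are admissible, and they give $m(x)=x^{(d)}\pm Ae_\nu(x)$.

Condition on $X_1,\dots,X_n$. We may assume $W_i\in L_2(\PROB_X)$, since otherwise the conditional risk is infinite. Put $u_{\nu,i}=\int W_ie_\nu\,d\PROB_X$. By Bessel's inequality, the integrated variance is at least $\sum_\nu\sum_iu_{\nu,i}^2$. Project the bias onto $e_\nu$ and average over the two signs. This bounds the integrated squared bias from below by $A^2(1-\sum_iu_{\nu,i}e_\nu(X_i))^2$. Hence the conditional risk, averaged over $\nu$ and the sign, is at least
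\[
\sum_{\nu\in V}\Bigl\{\frac{A^2}{|V|}\Bigl(1-\sum_iu_{\nu,i}e_\nu(X_i)\Bigr)^2+\sum_iu_{\nu,i}^2\Bigr\}.
\]
If $\sum_iu_{\nu,i}^2\le1/(8n)$, then $|\sum_iu_{\nu,i}e_\nu(X_i)|\le1/2$ by the Cauchy--Schwarz inequality. So the sum is at least $\min\{A^2/4,\,N^{d-1}/(8n)\}\ge c\,n^{-2p/(2p+d-1)}$.
\end{proof}

\subsection{The threshold $\beta\gamma=1$}

We now show that the factor $\varepsilon^{-\Delta}$ in Theorem~\ref{th2} has the right form, under the following hypothesis.

\medskip
\noindent{\bfseries Assumption (OW).} There are $\alpha\in\N$, $\delta>0$ and injective maps $F_\ell:\{0,1\}^\ell\to\{0,1\}^{\alpha\ell}$ with Boolean circuits of size polynomial in $\ell$ such that, for all large $\ell$, no Boolean circuit of size at most $2^{\delta\ell}$ recovers $j$ from $F_\ell(j)$ for at least half of all $j$.
\medskip

This assumption is unproved. Exponentiation in suitable elliptic curve groups is a standard candidate for $F_\ell$.

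\begin{theorem}\label{th4}
Assume (OW). There is $c_0>0$, depending only on $\delta$, with the following property. Let $\beta\ge1$, $0<\gamma<1/\beta$, $\ds\in\N$ and $d=(5+\alpha)\ds$. Then there is $\Lambda$ such that for all sufficiently small $\varepsilon$ there exist an injective $(\beta,\gamma)$-parametrization $\psi$ of a set $\M\subset\R^d$ with $v=1$ and constant $\Lambda$, a function $m$ satisfying (\ref{hoel}) with $\theta=1$, and a distribution $\PROB_X$ on $\M$, for which the following holds.

\noindent{\bfseries a)} Each latent function is uniformly within $\varepsilon^2$ of a network with depth and width at most $(\log(1/\varepsilon))^c$ and weights bounded by $\varepsilon^{-c}$.

\noindent{\bfseries b)} Put $S=\lfloor\varepsilon^{-c_0\Delta}\rfloor$. Every $f\in\F_d(S,S)$ with weights bounded by $2^S$ satisfies
\[
\int|f-m|^2\,d\PROB_X>\varepsilon^2 .
\]
\end{theorem}

By a) and Theorem~\ref{th2}, the same $m$ is approximated to accuracy $\varepsilon$ by a network with polynomially bounded weights whose depth and width are at most $\varepsilon^{-\Delta}$ times a power of $\log(1/\varepsilon)$. So the defect determines the exponent of the cost of inversion up to the factor $c_0$.

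\begin{proof}
{\em Step 1: Parameters.} Let $w$ be the largest integer with $2^{-4w\ds/\Delta}\ge\varepsilon$, and put
\[
\ell=w\ds,\qquad b=2^w,\qquad h=2^{-\lceil2w/(1-\beta\gamma)\rceil}.
\]
We have $h^{1-\beta\gamma}\le b^{-2}$ and $\ds/\Delta=\beta/(1-\beta\gamma)\ge1$. It follows that
\begin{equation}\label{par}
bh\le(h^\beta/b)^\gamma\le1\qquad\text{and}\qquad h^\beta/b\ge2^{-\beta}\,2^{-3\ell/\Delta}.
\end{equation}
Identify $(\Z/b\Z)^\ds$ with $\{0,1\}^\ell$ by binary expansion. Split $F_\ell(j)$ into $\alpha\ds$ blocks of $w$ bits, and read it as a vector $y_j\in\{0,1/b,\dots,1-1/b\}^{\alpha\ds}$. Vectors that belong to different residues $j$ have distance at least $1/b$.

{\em Step 2: A periodic embedding.} For $u\in\R^\ds$ let $j(u)$ be a nearest point of $\Z^\ds$, reduced modulo $b$. Define
\[
E(u)=\bigl(\cos2\pi u^{(i)},\sin2\pi u^{(i)}\bigr)_{i\le\ds},\qquad
\chi(u)=\prod_{i\le\ds}\bigl(\cos2\pi u^{(i)}\bigr)_+^{\lceil\beta\rceil+1},
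\]
\[
\Psi(u)=\bigl(E(u),\ (1-\chi(u))E(u/b),\ \chi(u)\,y_{j(u)}\bigr).
\]
The function $\chi$ vanishes where $\dist(u,\Z^\ds)\ge1/4$. Hence $\Psi$ has continuous derivatives up to order $\lceil\beta\rceil$, bounded independently of $b$. We claim that there is a constant $\kappa\in(0,2^{-\beta}]$ such that
\begin{equation}\label{torus}
\eta:=\|\Psi(u)-\Psi(u')\|<\kappa/b\quad\Longrightarrow\quad\dist(u'-u,\,b\Z^\ds)\le\eta .
\end{equation}
Indeed, $\|E(u)-E(u')\|\ge\dist(u'-u,\Z^\ds)$. So $\|u'-u-k\|\le\eta$ for some $k\in\Z^\ds$. Since $\Psi$ is Lipschitz, $\|\Psi(u+k)-\Psi(u)\|\le c\eta$. Suppose $k\notin b\Z^\ds$, and note that $\chi(u+k)=\chi(u)$. The second blocks of $\Psi(u+k)$ and $\Psi(u)$ then differ by at least $(1-\chi(u))/b$, and the third blocks by at least $\chi(u)/b$. This gives $c\eta\ge1/(2b)$, which is impossible for small $\kappa$.

{\em Step 3: The parametrization.} For $z\in[0,1]^\ds$ put
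\[
\psi(z)=\Bigl(\bigl((z^{(i)}-(b-1)h)_+^\beta\bigr)_{i\le\ds},\ h^\beta\Psi(z/h)\Bigr)\in\R^d .
\]
Write $\beta=q+s$ as in Definition 1. The derivatives of order $q$ of $h^\beta\Psi(\cdot/h)$ are bounded by $ch^s$ and have Lipschitz constant at most $ch^{s-1}$. So all components of $\psi$ are $(\beta,c)$-smooth.

Let $t=\|\psi(z)-\psi(z')\|$, so that $t\le2$. The first block of $\psi$ and the inequality $|a-a'|^\beta\le|a^\beta-a'^\beta|$ for $a,a'\ge0$ give
\begin{equation}\label{coarse}
\|z-z'\|\le(b-1)h+t^{1/\beta}.
\end{equation}
We distinguish two cases.

If $t\ge\kappa h^\beta/b$, then (\ref{par}) and (\ref{coarse}) yield $\|z-z'\|\le ct^\gamma$.

If $t<\kappa h^\beta/b$, then (\ref{torus}) gives $z'-z=bhk+he$ with $k\in\Z^\ds$ and $\|e\|\le t/h^\beta<1/2$. Moreover $\|z-z'\|<(b-1/2)h$ by (\ref{coarse}). Hence $k=0$, and
\begin{equation}\label{fine}
\|z-z'\|\le h\cdot t/h^\beta\le t^{1/\beta}\le t^\gamma .
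\end{equation}
Thus $\psi$ is injective and satisfies (\ref{stab}) with a constant independent of $\varepsilon$.

{\em Step 4: The regression function.} For $i=1,\dots,\ell$ let $[j]_i$ be the $i$-th bit of $j$. Define $m^{[i]}$ on $\M=\psi([0,1]^\ds)$ by
\[
m^{[i]}(\psi(z))=\frac{h^\beta}{b}\,\chi(z/h)\,[j(z/h)]_i .
\]
In the first case of Step 3, the values at $\psi(z)$ and $\psi(z')$ differ by at most $h^\beta/b\le t/\kappa$. In the second case they differ by at most $ch^{\beta-1}\|z-z'\|\le ct$, by (\ref{fine}). So each $m^{[i]}$ satisfies (\ref{hoel}) with $\theta=1$.

The latent functions are built from $F_\ell$, rounding, sines, cosines and fixed powers. Also $\ell$ and $\log(1/h)$ are at most $c\log(1/\varepsilon)$. Elementary functions can be evaluated to $J$ binary digits in time polynomial in $J$ (Brent (1976)), and the required digits of $\beta$ can be built into a circuit. Take $J=\lceil3\log_2(1/\varepsilon)\rceil$. Then each latent function can be evaluated to accuracy $2^{-J}$, at the points of $\G^\ds$ within $2^{-J}$ of the unit cube, by a program of length $J^c$ without calls. The defining formulas are uniformly Lipschitz on this neighborhood. Hence Lemma~\ref{le1}, with input dimension $\ds$, proves a) for every $m^{[i]}$.

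{\em Step 5: Hardness.} Let $\PROB_X$ be uniform on the $2^\ell$ points
\[
\psi(hj)=\bigl(0,\ h^\beta E(0),\ 0,\ h^\beta y_j\bigr),\qquad j\in\{0,\dots,b-1\}^\ds .
\]
We show that b) holds for at least one $m^{[i]}$. Otherwise, for each $i$ there is $f_i\in\F_d(S,S)$ with weights bounded by $2^S$ and squared error at most $\varepsilon^2$. Put
\[
\bar f_i(y)=bh^{-\beta}f_i\bigl(0,h^\beta E(0),0,h^\beta y\bigr).
\]
For small $\varepsilon$, this is a network with weights bounded by $2^{2S}$. By (\ref{par}) and $\varepsilon\le2^{-4\ell/\Delta}$,
\[
2^{-\ell}\sum_j\bigl|\bar f_i(y_j)-[j]_i\bigr|^2\le4^\beta\,2^{-2\ell/\Delta}\le\frac1{32\ell}.
\]
By Markov's inequality and a union bound, at least half of all $j$ satisfy $|\bar f_i(y_j)-[j]_i|<1/4$ for all $i$ simultaneously.

On inputs from the unit cube, all neurons of $\bar f_i$ are bounded by $2^{O(S^2)}$, and so is the Lipschitz constant of the output as a function of the weights. Rounding the weights to $O(S^2)$ binary digits therefore changes the output by less than $1/4$. The rounded network can be evaluated exactly, and compared with $1/2$, by a Boolean circuit of size $S^{c_*}$, where $c_*$ is an absolute constant.

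Together these $\ell$ circuits recover $j$ from $F_\ell(j)$ for at least half of all $j$. By the maximality of $w$ we have $S\le2^{4c_0(\ell+\ds)}\le2^{8c_0\ell}$. With $c_0=\delta/(16c_*)$ the total size is at most $\ell\,2^{\delta\ell/2}$. For small $\varepsilon$ this contradicts (OW).
\end{proof}

\begin{remark}
An unconditional proof of Theorem~\ref{th4} would show $\mathrm P\ne\mathrm{NP}$. Indeed, by a) and the rounding in Step 5, finding a grid point $z$ whose computed image lies within $c\varepsilon^2$ of a given $y$ is an NP search problem of size polylogarithmic in $1/\varepsilon$. If $\mathrm P=\mathrm{NP}$, it has circuits of polylogarithmic size. Lemma~\ref{le1} would turn them into a network that violates b).
\end{remark}

\begin{thebibliography}{99}\footnotesize
\bibitem{BMM} Bartlett, P. L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. {\em Neural Computation} 10.
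\bibitem{BK} Bauer, B., and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. {\em Annals of Statistics} 47.
\bibitem{BL} Bickel, P. J., and Li, B. (2007). Local polynomial regression on unknown manifolds. arXiv:0708.0983.
\bibitem{Br} Brent, R. P. (1976). Fast multiple-precision evaluation of elementary functions. {\em Journal of the ACM} 23.
\bibitem{CKKL} Chae, M., Kim, D., Kim, Y., and Lin, L. (2023). A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. {\em Journal of Machine Learning Research} 24.
\bibitem{CJLZ} Chen, M., Jiang, H., Liao, W., and Zhao, T. (2022). Nonparametric regression on low-dimensional manifolds using deep ReLU networks: function approximation and statistical recovery. {\em Information and Inference} 11.
\bibitem{HS} Hayakawa, S., and Suzuki, T. (2020). On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. {\em Neural Networks} 123.
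\bibitem{JSLH} Jiao, Y., Shen, G., Lin, Y., and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. {\em Annals of Statistics} 51.
\bibitem{KL} Kohler, M., and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. {\em Annals of Statistics} 49.
\bibitem{KLR} Kohler, M., Langer, S., and Reif, U. (2021). Estimation of a regression function on a manifold by fully connected deep neural networks. arXiv:2107.09532.
\bibitem{Kp} Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. {\em Advances in Neural Information Processing Systems} 24.
\bibitem{KrL} Krauthgamer, R., and Lee, J. R. (2004). Navigating nets: simple algorithms for proximity search. {\em ACM--SIAM Symposium on Discrete Algorithms}.
\bibitem{LJDD} Lei, Q., Jalal, A., Dhillon, I. S., and Dimakis, A. G. (2019). Inverting deep generative models, one layer at a time. {\em Advances in Neural Information Processing Systems} 32.
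\bibitem{LSYZ} Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. {\em SIAM Journal on Mathematical Analysis} 53.
\bibitem{NL} Nagler, T., and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.
\bibitem{NI} Nakada, R., and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. {\em Journal of Machine Learning Research} 21.
\bibitem{PR} Pareek, D., and Risteski, A. (2022). The effects of invertibility on the representational complexity of encoders in variational autoencoders. {\em International Conference on Learning Representations}.
\bibitem{SH19} Schmidt-Hieber, J. (2019). Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695.
\bibitem{SH20} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. {\em Annals of Statistics} 48.
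\bibitem{St} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. {\em Annals of Statistics} 10.
\bibitem{Ta} Tarski, A. (1951). {\em A Decision Method for Elementary Algebra and Geometry}. University of California Press.
\bibitem{Ts} Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\end{document}
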